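\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[comma]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Id}{\mathbf I}
\newcommand{\Am}{\mathbf A}
\newcommand{\Bm}{\mathbf B}
\newcommand{\xv}{\bm x}
\newcommand{\yv}{\bm y}
\newcommand{\pv}{\bm p}
\newcommand{\vv}{\bm v}
\newcommand{\wv}{\bm w}
\newcommand{\bv}{\bm b}
\newcommand{\ev}{\bm e}
\newcommand{\zv}{\bm z}
\newcommand{\Uv}{\bm U}
\newcommand{\Vv}{\bm V}
\newcommand{\muv}{\bm\mu}
\newcommand{\etav}{\bm\eta}
\newcommand{\epsv}{\bm\varepsilon}
\newcommand{\Dv}{\bm\Delta}
\newcommand{\om}{\bm\omega}
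\newcommand{\omh}{\widehat{\bm\omega}}
\newcommand{\omu}{\bm\omega^{\circ}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Gc}{\mathcal G}
\newcommand{\diag}{\mathrm{diag}}

\title{A Sharp Lower Bound for the Intercept of Convex Hybrid Classifiers on Imbalanced Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small The Distance-weighted Support Vector Machine of Qiao and Zhang handles imbalanced high-dimensional data by fitting a direction with convex losses on parallel hyperplanes and taking the intercept from one of them. This article determines how well any method of this design can place its intercept. We allow every nontrivial convex criterion that is fixed in advance, treats the members of a class alike and leaves the intercepts unpenalized, under a Euclidean constraint or penalty. The final intercept may be any function of the projected training data. The classes are spherical Gaussian with an unknown common variance, the class sizes $n_+,n_-$ tend to infinity with $n_+/n\to\pi<1/2$, and the dimension satisfies $d/n\to\infty$. We show that the minimax error in the position of the hyperplane, in units of the noise level, is asymptotically that of a normal variable with standard deviation $(1/2-\pi)\{2d/(n_+n_-)\}^{1/2}$. A known correction that uses the unprojected data does better by a factor of order $(d/n)^{1/2}$. We also find the exact limit of the minimax excess balanced error, at signal strengths where classification is nontrivial. It vanishes if and only if $d=o(n_+n_-)$. The proofs rest on an exact formula for the likelihood of the scores fitted by a smooth convex program.}

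\vspace{0.15in}
\noindent\textit{KEYWORDS}: Auxiliary hyperplane; Distance-weighted Discrimination; High-dimensional, low-sample size data; Imbalanced data; Minimax lower bound; Support Vector Machine.

\section{Introduction}\label{sec:intro}

A binary linear classifier labels a point $\xv\in\R^d$ by the sign of $f(\xv)=\xv\cdot\om+\beta$. It has two things to get right, the direction $\om$ and the intercept $\beta$. Both are difficult when the data are high-dimensional, low-sample size (HDLSS) and one class is smaller than the other. The Support Vector Machine \citep[SVM;][]{CV95} tends to pile the projected training data on two points. Distance-weighted Discrimination \citep[DWD;][]{MTA07} avoids the piling, but its hyperplane drifts far toward the minority class \citep{Q10}.

\citet{QZa} proposed to divide the work between the two losses. Their Distance-weighted Support Vector Machine (DWSVM) fits two parallel hyperplanes. An auxiliary one carries the DWD loss and shapes the direction, while the main one carries the hinge loss and classifies. They also gave a two-step version, nDWSVM, which projects the data on the DWD direction and finds a cutoff by a one-dimensional SVM. Their theory is for fixed $d$. It concerns root-$n$ asymptotics and the boundedness of the intercept as the majority class grows, and it leaves open how accurate the intercept is in the HDLSS setting.

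The design invites improvement. One could change the losses, weight them by the class sizes, add hyperplanes, or use a better one-dimensional rule in the second step. In all these variants the direction solves a convex program, and the intercept is read from the projections of the training data on that direction. We call such a method a \emph{convex hybrid}, and ask how accurate its intercept can be.

A simple example suggests the answer. Take two spherical Gaussian classes with variance $\sigma^2$ and sizes $n_+<n_-$. Write $n=n_++n_-$ and $m=n_+n_-/n$, let $n_+/n\approx\pi$, and project the data on the difference of the sample means. If the signal is weak, noise alone puts the projected means about $\sigma\sqrt{d/m}$ apart. Their midpoint is then displaced toward the minority class by about $(1/2-\pi)\sigma\sqrt{d/m}$. Removing the displacement requires $\sigma^2$, which $n$ projected points estimate with relative error $\sqrt{2/n}$. The remaining error, in units of $\sigma$, is
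\begin{equation}\label{eq:tau}
\rho_n=\Big(\frac12-\pi\Big)\tau_n,\qquad\text{where}\quad \tau_n=\sqrt{\frac{2d}{n_+n_-}} .
\end{equation}
It is not obvious that a cleverer loss cannot do better. The fitted direction depends on all $nd$ coordinates of the data, and these determine $\sigma^2$ with relative error of order $(nd)^{-1/2}$. A loss with well-placed kinks might pass some of this precision on to the projections.

In this article, we show that convexity prevents this. The results hold for spherical Gaussian classes with unknown $\sigma$, for criteria and tuning constants fixed before the data are seen, and as $n_+\to\infty$, $n_+/n\to\pi<1/2$ and $d/n\to\infty$. The quantity $\rho_n$ is the exact minimax scale of the intercept error over all convex hybrids, including the constant. The minimax excess classification error converges to that of a problem with a single observation from $N(s,\tau^2)$, where $s$ is the signal strength and $\tau=\lim\tau_n$. Hence a convex hybrid can remove the effect of imbalance if and only if $d=o(n_+n_-)$.

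Section \ref{sec:classical} reviews DWSVM and earlier work on the intercept. Convex hybrids are defined in Section \ref{sec:hybrid}, and the results are stated in Section \ref{sec:theory}. Section \ref{sec:conclude} concludes. All proofs are in the appendices.

\section{Classical methods}\label{sec:classical}

The training data are $(\xv_i,y_i)$, $i=1,\dots,n$, with fixed labels $y_i\in\{+1,-1\}$. The positive class is the minority, and $\pi_n=n_+/n$. We write $\X$ for the $n\times d$ data matrix, $\yv$ for the label vector, $\bar{\xv}_\pm$ for the class means and $\bar{\xv}$ for the overall mean.

\subsection{SVM, DWD and DWSVM}

The hinge loss is $H_C(u)=(\sqrt C-Cu)_+$. The DWD loss $V_C(u)$ equals $2\sqrt C-Cu$ for $u\le1/\sqrt C$ and $1/u$ otherwise. For $\alpha\in[0,1)$, DWSVM solves
\begin{equation}\label{eq:dwsvm}
\min_{\|\om\|\le1,\ \beta,\ \beta_0}\ \sum_{i=1}^n\Big\{\alpha V_{C_{dwd}}\big(y_i(\xv_i\cdot\om+\beta_0)\big)+(1-\alpha)H_{C_{svm}}\big(y_i(\xv_i\cdot\om+\beta)\big)\Big\}
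\end{equation}
and classifies with $(\om,\beta)$. Keeping only the first or the second term gives DWD or SVM. Once $\om$ is known, $\beta$ solves a one-dimensional problem that involves the data only through $\X\om$.

\subsection{Bias of the intercept and its corrections}

\citet{HMN05} showed that unequal class sizes bias both SVM and DWD in the HDLSS limit. One line of work responds by changing the loss. It includes weighted DWD \citep{Q10}, the FLAME family \citep{QZb}, DWSVM, and methods with class-dependent margins. For the last of these, \citet{K21} and \citet{LZZ25} find the best margin ratio in Gaussian mixtures with $d\asymp n$. It depends on the parameters of the model. \citet{LZZ25} also derive the limiting distribution of the projected training data, and give ranges of margin ratios that are consistent under strong imbalance when the variance is one.

A second line of work subtracts an estimate of the bias computed from the unprojected data, such as the traces of the sample covariance matrices \citep{CH09,AY14,NYA17}. Our results show that, with an unknown variance and fixed tuning, the first approach cannot match the second.

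Lower bounds over classes of convex estimators are known for the coefficient vector when $d\asymp n$ \citep{TPT21,CM22}. We know of no earlier bound for the intercept that covers all convex losses together with all ways of processing the projections.

\section{Convex hybrids}\label{sec:hybrid}

For a fitted pair $(\omh,\hat\beta)$, we call $\omu=\omh/\|\omh\|$ the unit direction, $\hat c=-\hat\beta/\|\omh\|$ the cutoff, and $\Gamma=\omu\cdot(\bar{\xv}_+-\bar{\xv}_-)$ the gap. A point is called positive when $\omu\cdot\xv>\hat c$.

\subsection{Simple prototype: the corrected mean difference}

Take $\omh=\bar{\xv}_+-\bar{\xv}_-$, and set
\begin{equation}\label{eq:proto}
\hat c=\omu\cdot\frac{\bar{\xv}_++\bar{\xv}_-}{2}-\Big(\frac12-\pi_n\Big)\frac{d\,\hat\sigma^2}{m\,\Gamma},\qquad
\hat\sigma^2=\frac1{n-2}\sum_{i=1}^n\{\omu\cdot(\xv_i-\bar{\xv}_{y_i})\}^2 .
\end{equation}
This cutoff uses only the projections. If $\hat\sigma^2$ is replaced by $\tilde\sigma^2=\sum_i\|\xv_i-\bar{\xv}_{y_i}\|^2/\{(n-2)d\}$, we obtain the classifier of \citet{AY14} with a pooled trace. We call it the \emph{trace-corrected rule} and use it as a benchmark.

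\subsection{The general class}

A \emph{criterion} is a nonrandom convex function $F:\R^n\to\R$ with three properties.
\begin{description}
\item[C1] $F(\pv+t\mathbf 1)=F(\pv)$ for all $\pv\in\R^n$ and $t\in\R$.
\item[C2] $F$ is unchanged when coordinates with the same label are permuted.
\item[C3] $F(t\yv)<F(\mathbf 0)$ for some $t>0$.
\end{description}
These say that the intercepts are unpenalized, that the members of a class are treated alike, and that some separation of the classes is preferred to none. The criterion may depend on $n_+$, $n_-$ and $d$ in any way.

A \emph{regular direction} is a map $\X\mapsto\omh$ given by
\begin{equation}\label{eq:regular}
\omh=\mathop{\rm argmin}_{\om}\ F(\X\om)+P(\|\om\|),\qquad P(r)=\lambda r^2+\lambda' r^{2j},
\end{equation}
where $F$ is an infinitely differentiable criterion, $\lambda>0$, $\lambda'\ge0$ and $j$ is a positive integer. The \emph{convex directions} form the smallest class of maps that contains the regular directions and is closed under almost everywhere limits that are almost everywhere nonzero. Taking limits brings in losses with kinks and norm constraints.

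\begin{lemma}\label{lem:member}
Let $d\ge n$, let $F$ be any criterion and let $\lambda>0$. The minimizer of $F(\X\om)+\lambda\|\om\|^2$ is a convex direction. So is the minimizer of $F(\X\om)$ over $\|\om\|\le1$ that has the smallest norm.
\end{lemma}

The \emph{projection plot} of a direction is the pair $(\X\omh,\|\omh\|)$. A \emph{convex hybrid} is a classifier $\hat f(\xv)=\xv\cdot\omh+\hat\beta$ in which $\omh$ is a convex direction and $\hat\beta$ is any measurable, possibly randomized, function of its projection plot. This function may also depend on the labels and on $d$.

\subsection{Understanding the class}

\subsubsection*{Any number of hyperplanes}
Let $L_+$ and $L_-$ be nonnegative convex functions on $\R^{K}$, and put
\[
F(\pv)=\inf_{\beta_1,\dots,\beta_K}\ \sum_{i=1}^nL_{y_i}(p_i+\beta_1,\dots,p_i+\beta_K).
\]
This function is convex and satisfies C1 and C2. Condition C3 holds for SVM, DWD, weighted DWD, FLAME and DWSVM, and for logistic and least squares losses. The class also contains criteria that are not sums over observations, such as pairwise ranking losses. The hard-margin SVM and the maximal data piling direction \citep{AM10} enter as limits. The prototype \eqref{eq:proto} comes from a linear $F$.

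\subsubsection*{Any second step}
The intercept may be one of the $\beta_1,\dots,\beta_K$, with ties broken from the plot. It may also come from a separate one-dimensional classifier, as in nDWSVM, or from a model fitted to the shape of the plot. No convexity or continuity is required of this step.

\subsubsection*{What is left out}
Condition C2 excludes holding out observations for validation. Since $F$ is nonrandom, the class also excludes cross-validation, standardization by sample variances, and tuning constants scaled by distances between the unprojected points. The default $C_{dwd}$ of \citet{MTA07} is of the last kind. Such devices give the method another look at the noise level. Proposition \ref{prop:dwsvm} treats DWSVM with data-dependent tuning separately.

\section{Theoretical properties}\label{sec:theory}

We first bound the information in a projection plot. We then derive the minimax accuracy of the intercept and the minimax classification error. Last, we look at dimensions beyond $n_+n_-$. Two conditions are assumed throughout.
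\begin{description}
\item[A1] The $\xv_i\sim N_d(\muv_{y_i},\sigma^2\Id_d)$ are independent, and $\theta=(\muv_+,\muv_-,\sigma)$ is unknown.
\item[A2] $n_+\to\infty$, $\pi_n\to\pi\in[0,1/2)$ and $d/n\to\infty$.
\end{description}
Condition A1 is the first simulation model of \citet{QZa}, with its parameters left free. Below, $\xi$ is a standard normal variable and $\Phi$ is its distribution function.

\subsection{Information in a projection plot}

For $\sigma>0$, let $\Q_\sigma$ be the following law of the training data. The class means $\bar{\xv}_\pm\sim N_d(\mathbf 0,\Id_d/n_\pm)$ are independent. The residuals $\xv_i-\bar{\xv}_{y_i}$ are independent of them and are distributed as in A1. For $\sigma<1$, this is the mixture of A1 under the independent priors
\begin{equation}\label{eq:prior}
\muv_\pm\sim N_d(\mathbf 0,\kappa\Id_d/n_\pm),\qquad \kappa=1-\sigma^2 .
\end{equation}
Thus the distance between the class means has the same law for every $\sigma$, and $\kappa$ is the share of its square that is signal. The next theorem says that, for learning $\sigma=\exp(-h/\sqrt{2n})$, a projection plot is asymptotically worth at most one observation from $N(h,1)$.

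\begin{theorem}\label{thm:info}
Assume A2. For $l$ in a finite set, let $h_{l,n}\to h_l\in\R$, let $\sigma_{l,n}=\exp(-h_{l,n}/\sqrt{2n})$, and let $L_l:\R\to[0,1]$ be continuous. For any sequence of convex directions, and any possibly randomized real functions $\delta_n$ of their projection plots,
\[
\liminf_{n\to\infty}\ \sum_l\E_{\Q_{\sigma_{l,n}}}L_l(\delta_n)\ \ge\ \E\,\inf_{c\in\R}\sum_lL_l(c)\,e^{h_l\xi-h_l^2/2}.
\]
The right side is the infimum of $\sum_l\E L_l\{\delta(h_l+\xi)\}$ over all decision rules $\delta$.
\end{theorem}

The bound is attained. For the mean difference direction, $\sqrt{n/2}\,(1-\hat\sigma^2)$ converges in law to $N(h,1)$. So the linear criterion already gives the most informative plot.

\subsection{Accuracy of the intercept}

Let $\Err_\theta(\hat f)$ be the average of the two class-wise test error rates, with expectation taken over the training data. For a direction with $\omu\cdot(\muv_+-\muv_-)>0$, the hyperplane that minimizes this average passes through $(\muv_++\muv_-)/2$. We therefore measure the error of the intercept by the signed distance
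\[
D=\frac1\sigma\Big\{\hat c-\omu\cdot\frac{\muv_++\muv_-}2\Big\}.
\]

\begin{theorem}\label{thm:intercept}
Assume A1 and A2. Let $W:\R\to[0,1]$ be continuous, even and nondecreasing on $[0,\infty)$, and let $\rho_n$ be as in \eqref{eq:tau}. With the infimum taken over all convex hybrids,
\[
\lim_{n\to\infty}\ \inf_{\hat f}\ \sup_\theta\ \E_\theta W(D/\rho_n)=\E W(\xi).
\]
The prototype \eqref{eq:proto} attains the limit. The trace-corrected rule has $D=O_P(n_+^{-1/2})$ uniformly in $\theta$.
\end{theorem}

The ratio of $\rho_n$ to $n_+^{-1/2}$ is of order $\sqrt{d/n}$. A root-$n_+$ intercept thus remains available when $d/n\to\infty$, but no convex hybrid achieves it. For a sense of scale, the largest simulation of \citet{QZa} has class sizes $50$ and $200$ and $d=1000$, where $\rho_n\approx0.13$. Spherical data with the dimensions of their real example (sizes $11$ and $27$, $d=3051$) would give $\rho_n\approx0.95$.

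\subsection{Classification error}

Define the signal strength and the limiting error function by
\[
s(\theta)=\frac{\|\muv_+-\muv_-\|^2}{\sigma^2}\sqrt{\frac md},\qquad
\Ec(s,c)=\frac12\Phi\{c-(1-\pi)s\}+\frac12\Phi(-c-\pi s).
\]
For $s>0$, the minimum of $\Ec(s,\cdot)$ is $\Phi(-s/2)$, and it is reached only at $c=(1/2-\pi)s$. The best cutoff therefore depends on the signal strength whenever $\pi\neq1/2$. Fix $0<s_0<s_1<\infty$. For $0\le\tau<\infty$, let
\[
\Rc(\tau)=\inf_\delta\ \sup_{s_0\le s\le s_1}\Big[\E\,\Ec\{s,\delta(s+\tau\xi)\}-\Phi(-s/2)\Big],
\]
where $\delta$ ranges over randomized real functions of one real observation. Define $\Rc(\infty)$ in the same way, with rules that use no observation.

\begin{theorem}\label{thm:error}
Assume A1 and A2, and let $\tau_n\to\tau\in[0,\infty]$. With the infimum taken over all convex hybrids,
\[
\lim_{n\to\infty}\ \inf_{\hat f}\ \sup_{\theta:\ s_0\le s(\theta)\le s_1}\Big[\Err_\theta(\hat f)-\Phi\{-s(\theta)/2\}\Big]=\Rc(\tau).
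\]
Moreover, $\Rc(\tau)=0$ if and only if $\tau=0$. For the trace-corrected rule, the supremum tends to zero for every $\tau$.
\end{theorem}

The lower bounds in Theorems \ref{thm:intercept} and \ref{thm:error} use only values of $\sigma$ that tend to one. They remain true if $\sigma$ is known to lie in any fixed neighborhood of one.

\subsection{Extremely high dimension}

When $d/(n_+n_-)\to\infty$, the plot cannot tell one bounded signal strength from another. A hybrid that is of any use for a weak signal must then pay for it when the signal is strong.

\begin{corollary}\label{cor:exponent}
Assume A1, A2 and $\tau_n\to\infty$. Suppose that a sequence of convex hybrids satisfies $\limsup_n\sup_{s_0\le s(\theta)\le s_1}\Err_\theta\le1/2-\epsilon$ for some $\epsilon>0$. Then, with $K=s_1+\Phi^{-1}(1-\epsilon)$ and for every $t>0$,
\[
\liminf_{n\to\infty}\ \sup_{t\le s(\theta)\le t+1}\Err_\theta\ \ge\ \frac\epsilon2\,\Phi(-\pi t-K).
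\]
Conversely, the mean difference direction with cutoff $\omu\cdot\bar{\xv}$ has limiting error $\Ec(s,0)<\Phi(-\pi s)$ whenever $s(\theta)\to s\in(0,\infty)$.
\end{corollary}

Among such hybrids the best error exponent for large $s$ is thus $\pi^2s^2/2$, against $s^2/8$ for the trace-corrected rule. At a class ratio of one to four, $16\%$ of the exponent remains. If $\pi=0$, the lower bound does not decay with $t$ at all.

The hinge intercept itself does worse, however it is tuned. The last result extends to DWSVM a failure known for the hard-margin SVM \citep{HMN05,NYA17}.

\begin{proposition}\label{prop:dwsvm}
Assume A1, A2 and $\tau_n\to\infty$, and let $s(\theta)$ be bounded. Let $\omh$ be either minimizer in Lemma \ref{lem:member}. Let $\hat c$ be the midpoint of the set of minimizers of $\sum_i\{M-y_i(\omu\cdot\xv_i-c)\}_+$, where $M>0$. Here $F$, $\lambda$ and $M$ may all depend on the data. Then the minority error rate tends to one, and $\Err_\theta\to1/2$.
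\end{proposition}

This covers DWSVM and nDWSVM with any choice of $\alpha$, $C_{dwd}$ and $C_{svm}$, under the midpoint convention for a nonunique intercept.

\section{Conclusion}\label{sec:conclude}

An auxiliary hyperplane frees the intercept from the loss that shapes the direction, but the intercept is still a function of the projection plot. For imbalanced spherical Gaussian classes with unknown variance and $d/n\to\infty$, we have found the exact cost of this restriction for criteria fixed in advance. The minimax intercept error has scale $(1/2-\pi)\{2d/(n_+n_-)\}^{1/2}$, and the excess classification error can be removed only if $d=o(n_+n_-)$. No choice of convex losses, class weights or additional hyperplanes improves these limits. One further number, the trace of the pooled sample covariance matrix, is enough to escape them.

Our matching procedures use the mean difference direction, and we have not determined the best constant for the DWD direction. It would also be useful to know the corresponding limits for sparse penalties, where the rotational symmetry used in our proofs is absent.

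\section*{Appendices}

\subsection*{Notation and standard facts}

Put $k=n-2$. Except in Lemma \ref{lem:member}, we may assume $d>n$ by A2. We consider only matrices $\X$ of full row rank, which excludes a null set.

Two facts from decision theory are used. First, suppose that an experiment is dominated, the action space is a compact metric space, and the loss is bounded and continuous in the action. Then the minimax risk over randomized rules is the supremum of the Bayes risks of finitely supported priors \citep[Chapter 2]{LC86}. We apply this with action space $[-\infty,\infty]$. Second, the minimax risk for estimating $h\in\R$ from one $N(h,1)$ observation under the loss $W$ is $\E W(\xi)$ \citep[Proposition 8.6]{vdV98}.

Let $\ev_0\in\R^n$ have entries $\sqrt m\,y_i/n_{y_i}$. Complete $\mathbf 1/\sqrt n$ and $\ev_0$ to an orthonormal basis by vectors $\ev_1,\dots,\ev_k$, which then sum to zero within each class. Put $\xv_0=\X^T\ev_0=\sqrt m(\bar{\xv}_+-\bar{\xv}_-)$, and let $\sigma\Z$ be the $k\times d$ matrix with rows $\ev_1^T\X,\dots,\ev_k^T\X$. Under $\Q_\sigma$, the vectors $\sqrt n\,\bar{\xv}$ and $\xv_0$ and the rows of $\Z$ are independent $N_d(\mathbf 0,\Id_d)$. Define
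\[
\mathbf R=(\Z\Z^T)^{1/2},\qquad \mathbf O=\mathbf R^{-1}\Z,\qquad \etav=\mathbf O\xv_0,\qquad S=\|\xv_0\|^2-\|\etav\|^2 .
\]
The rows of $\mathbf O$ are orthonormal. Under $\Q_\sigma$ and given $\Z$, the variables $\etav\sim N_k(\mathbf 0,\Id_k)$ and $S\sim\chi^2_{d-k}$ are independent.

\subsection*{Proof of Lemma \ref{lem:member}}

Fix $\X$. By C3 and convexity, each objective below is smaller at a small positive multiple of a solution of $\X\om=\yv$ than at $\mathbf 0$. So none of the minimizers is zero.

Convolve $F$ with a smooth, compactly supported, spherically symmetric density whose width tends to zero. The results are smooth and convex, satisfy C1 and C2, and converge to $F$ locally uniformly. They therefore satisfy C3 eventually. By strong convexity, the minimizers in \eqref{eq:regular} converge to the minimizer for $F$. Taking $\lambda'=0$ gives the first claim.

Next take $\lambda'=1$ and let $j\to\infty$. The function $F(\X\om)+\lambda\|\om\|^2$ is bounded below, so $\|\omh\|^{2j}$ stays bounded and every limit point lies in the unit ball. Comparison with interior points shows that each limit point is the unique minimizer of $F(\X\om)+\lambda\|\om\|^2$ over the ball. Finally let $\lambda\to0$. The limit points minimize $F(\X\om)$ over the ball, and have norm no larger than that of any other minimizer. This identifies the limit. All these limits hold for every $\X$ of full row rank.\hfill\qed

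\subsection*{Inverting the optimality conditions}

We find the law of the fitted scores by solving the optimality conditions for the noise. This device has been used in the study of private estimation \citep{CMS11} and of the lasso \citep{Z14}. What is needed here is the dependence of the Jacobian on $\sigma$.

Fix a regular direction and fix $\Z$. For $g\in\R$ and $\vv\in\R^k$, put
\[
\varphi(g,\vv)=F\Big(g\ev_0+\sum_{j=1}^k(\mathbf R\vv)_j\ev_j\Big).
\]
This smooth convex function does not involve $\sigma$. Averaging over the permutations in C2 gives $\varphi(g,\vv)\ge\varphi(g,\mathbf 0)$. Write $a=-\partial_g\varphi$ and $\bv=\nabla_{\vv}\varphi$. By convexity,
\begin{equation}\label{eq:bv}
\bv\cdot\vv\ge\varphi(g,\vv)-\varphi(g,\mathbf 0)\ge0 .
\end{equation}

By C1, the minimizer $\omh$ depends only on $(\xv_0,\sigma\Z)$ and lies in the span of $\xv_0$ and the rows of $\Z$. Write $\omh=\mathbf O^T\wv+w_0(\xv_0-\mathbf O^T\etav)/\sqrt S$. The objective is $\varphi(g,\vv)+P(r)$, where
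\begin{equation}\label{eq:gvr}
g=\etav\cdot\wv+\sqrt S\,w_0,\qquad \vv=\sigma\wv,\qquad r^2=\|\wv\|^2+w_0^2 .
\end{equation}
With $\nu=P'(r)/r>0$, the necessary and sufficient optimality conditions are
\begin{equation}\label{eq:kkt}
\nu w_0=a\sqrt S,\qquad \nu\wv=a\etav-\sigma\bv .
\end{equation}
Multiplying them by $(w_0,\wv)$ gives
\begin{equation}\label{eq:r}
rP'(r)=ag-\bv\cdot\vv .
\end{equation}
At the minimizer, $\varphi(g,\mathbf 0)\le\varphi(g,\vv)<\varphi(0,\mathbf 0)$. By C3, the convex function $\varphi(\cdot,\mathbf 0)$ falls below $\varphi(0,\mathbf 0)$ at a positive argument, so it cannot do so at a nonpositive one. Hence $g>0$, and then $a>0$ by \eqref{eq:bv} and \eqref{eq:r}. The fitted pair $(g,\vv)$ therefore lies in the open set
\[
\Omega=\{(g,\vv):\ a>0,\ ag-\bv\cdot\vv>0\}.
\]

On $\Omega$, equation \eqref{eq:r} defines $r>0$ as a smooth function of $(g,\vv)$. Define also
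\[
\gamma=\frac a\nu,\qquad \Uv=\frac{\vv}\gamma,\qquad \Vv=\frac{\bv}a,\qquad N=\frac{r^2}{\gamma^2},\qquad u=\frac{\|\Uv\|^2}N,\qquad q=\|\Vv\|^2 .
\]
These are smooth functions on $\Omega$, and none involves $\sigma$. They satisfy
\begin{equation}\label{eq:ident}
\Uv\cdot\Vv\ge0,\qquad g=\gamma(N+\Uv\cdot\Vv),\qquad r=\gamma\sqrt N,\qquad P'(r)=a\sqrt N .
\end{equation}
Solving \eqref{eq:kkt} for the data gives
\begin{equation}\label{eq:inverse}
\etav=\sigma^{-1}\Uv+\sigma\Vv,\qquad S=N-\sigma^{-2}\|\Uv\|^2=N(1-u/\sigma^2).
\end{equation}
Conversely, take any point of $\Omega_\sigma=\{(g,\vv)\in\Omega:u<\sigma^2\}$ and define $(\etav,S)$ by \eqref{eq:inverse}. By \eqref{eq:ident}, the values $\wv=\vv/\sigma$ and $w_0=\gamma\sqrt S$ satisfy \eqref{eq:gvr} and \eqref{eq:kkt}. They are therefore the unique minimizer for these data. So \eqref{eq:inverse} is a smooth bijection from $\Omega_\sigma$ onto $\R^k\times(0,\infty)$.

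Since $\Uv\cdot\Vv\ge0$ and $S\le N$, equation \eqref{eq:inverse} also gives
\begin{equation}\label{eq:budget}
\frac{Su}{\sigma^2}+\sigma^2q\ \le\ \frac{\|\Uv\|^2}{\sigma^2}+\sigma^2\|\Vv\|^2\ \le\ \|\etav\|^2 .
\end{equation}

\begin{lemma}\label{lem:geometry}
For a convex direction, almost surely, $\omu$ lies in the span of $\xv_0$ and the rows of $\Z$, and
\[
\sqrt S\le\sqrt m\,\Gamma\le\|\xv_0\|,\qquad \|\mathbf O\omu\|\le\|\etav\|/\sqrt S .
\]
For the minimizers in Lemma \ref{lem:member}, this holds for every criterion and every $\X$ of full row rank.
\end{lemma}

\begin{proof}
For a regular direction, $\sqrt m\,\Gamma=\xv_0\cdot\omu=g/r\ge\sqrt N\ge\sqrt S$ by \eqref{eq:ident}. Also $\|\mathbf O\omu\|=\|\wv\|/r=\sqrt u/\sigma$, which is at most $\|\etav\|/\sqrt S$ by \eqref{eq:budget}. All the assertions are preserved under nonzero limits.
\end{proof}

\subsection*{The likelihood of the fitted scores}

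We need an elementary fact about determinants.

\begin{lemma}\label{lem:det}
Let $\Am$ and $\Bm$ be real $k\times k$ matrices with $\Am\zv\cdot\Bm\zv\ge0$ for all $\zv$. Then the coefficients of the polynomial $\det\{\Am+\diag(t_1,\dots,t_k)\Bm\}$ are all nonnegative or all nonpositive.
\end{lemma}

\begin{proof}
Let $\Am_\epsilon=\Am+\epsilon\Bm$ with $\epsilon>0$. If $\Am_\epsilon\zv=\mathbf 0$ for some $\zv\ne\mathbf 0$, then $0\le\Am\zv\cdot\Bm\zv=-\epsilon\|\Bm\zv\|^2$. In that case $\Am\zv=\Bm\zv=\mathbf 0$ and the polynomial vanishes. Otherwise $\mathbf M=\Bm\Am_\epsilon^{-1}$ satisfies $\zv\cdot\mathbf M\zv\ge0$ for all $\zv$. Its principal submatrices $\mathbf M_I$ have no negative real eigenvalue, so their determinants are nonnegative. Now
\[
\det\{\Am_\epsilon+\diag(t_1,\dots,t_k)\Bm\}=\det\Am_\epsilon\sum_{I\subset\{1,\dots,k\}}\det\mathbf M_I\prod_{j\in I}t_j
\]
has coefficients of one sign. Let $\epsilon\to0$.
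\end{proof}

\begin{lemma}\label{lem:density}
For a regular direction, the conditional density of $(g,\vv)$ given $\Z$ under $\Q_\sigma$ is
\begin{equation}\label{eq:density}
\sum_{i=0}^1\sum_{j=0}^k c_{ij}\ \sigma^{2j-k}\,\Big(1-\frac u{\sigma^2}\Big)_+^{(d-n)/2+i}\,e^{-\sigma^2q/2},\qquad(g,\vv)\in\Omega,
\end{equation}
where the $c_{ij}$ are nonnegative measurable functions of $(\Z,g,\vv)$ that do not depend on $\sigma$.
\end{lemma}

\begin{proof}
The density of $(\etav,S)$ is a constant multiple of $S^{(d-n)/2}\exp\{-(\|\etav\|^2+S)/2\}$. By \eqref{eq:inverse},
\[
\|\etav\|^2+S=N+2\Uv\cdot\Vv+\sigma^2q .
\]
We apply the change of variables formula for an injective smooth map. It remains to show that, on $\Omega_\sigma$, the absolute Jacobian of \eqref{eq:inverse} is a combination of the terms $\sigma^{2j-k}(1-u/\sigma^2)^i$ with nonnegative coefficients free of $\sigma$.

Fix a point of $\Omega$, and let a dot denote the derivative along a tangent vector. The rows of the Jacobian matrix are the linear forms
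\[
\dot{\etav}=\sigma^{-1}\dot{\Uv}+\sigma\dot{\Vv},\qquad \dot S=\dot N-2\sigma^{-2}\Uv\cdot\dot{\Uv} .
\]
Adding $2\sigma^{-1}\Uv\cdot\dot{\etav}$ to the last row turns it into $\dot N+2\Uv\cdot\dot{\Vv}$, which is free of $\sigma$. If this form is zero, the Jacobian vanishes for every $\sigma$. Otherwise its kernel $\mathcal K$ has dimension $k$. Up to a factor free of $\sigma$, the Jacobian is then the determinant of $\sigma^{-1}\dot{\Uv}+\sigma\dot{\Vv}$ as a map from $\mathcal K$ to $\R^k$.

Convexity of $\varphi$ gives $\dot{\bv}\cdot\dot{\vv}-\dot a\dot g\ge0$. Substitute $\bv=a\Vv$, $\vv=\gamma\Uv$ and $g=\gamma(N+\Uv\cdot\Vv)$, and divide by $a\gamma$. With $a_1=\dot a/a$, $\gamma_1=\dot\gamma/\gamma$ and $J=\Uv\cdot\dot{\Vv}$, the result is
\[
\dot{\Uv}\cdot\dot{\Vv}+(\gamma_1-a_1)J-a_1\gamma_1N-a_1\dot N\ge0 .
\]
On $\mathcal K$ we have $\dot N=-2J$, and this inequality becomes
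\begin{equation}\label{eq:monotone}
\dot{\Uv}\cdot\dot{\Vv}+\frac{J^2}N\ \ge\ N\Big(a_1-\frac JN\Big)\Big(\gamma_1-\frac JN\Big).
\end{equation}
By \eqref{eq:ident}, the two factors in parentheses are the derivatives of $\log P'(r)$ and of $\log r$. Their product is nonnegative because $P'$ is increasing.

Define maps from $\mathcal K$ to $\R^k$ by $\Am=\dot{\Uv}+\Uv\Uv^T\dot{\Vv}/N$ and $\Bm=\dot{\Vv}$. By \eqref{eq:monotone} they satisfy the hypothesis of Lemma \ref{lem:det}, and
\[
\sigma^{-1}\dot{\Uv}+\sigma\dot{\Vv}=\sigma^{-1}\big\{\Am+(\sigma^2\Id_k-\Uv\Uv^T/N)\Bm\big\}.
\]
Choose an orthonormal basis of $\R^k$ in which $\Uv$ is a multiple of the first vector. The matrix that multiplies $\Bm$ is then diagonal, with entries $\sigma^2(1-u/\sigma^2),\sigma^2,\dots,\sigma^2$. These are positive on $\Omega_\sigma$, and the determinant is affine in each of them. Lemma \ref{lem:det} gives the required form. The bases can be chosen measurably by the Gram--Schmidt process.
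\end{proof}

\subsection*{Proof of Theorem \ref{thm:info}}

\emph{Step 1: a larger observation.} Suppose first that the directions are regular. The variable $\zeta=\sqrt n\,\bar{\xv}\cdot\omu$ is standard normal and independent of $(\xv_0,\Z)$. In our basis of $\R^n$, the coordinates of $\X\omh$ are $r\zeta$, $g$ and $\mathbf R\vv$. Hence the plot is a function of $(\Z,\zeta,g,\vv)$ that does not involve $\sigma$.

Regard the summand in \eqref{eq:density} as a joint density of $(g,\vv,i,j)$. Let $\mathcal O$ consist of $(\Z,\zeta,g,\vv,i,j)$ and any randomization used by $\delta_n$. It suffices to treat arbitrary functions of $\mathcal O$. Write $\E_h$ for expectation when $\sigma=\exp(-h/\sqrt{2n})$. All error terms below are uniform over regular directions and over bounded sets of $h$.

\emph{Step 2: the curvature of the log-likelihood.} Let
\[
\Gc_n=\big\{du+q\le n(1+n^{-1/4}+\sqrt{n/d})\big\}.
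\]
We have $\|\etav\|^2/n=1+O_P(n^{-1/2})$, $S/d=1-k/d+O_P(d^{-1/2})$ and $\sigma=1+O(n^{-1/2})$. By \eqref{eq:budget}, the probability of $\Gc_n$ tends to one under each $h$. On $\Gc_n$ we have $u=O(n/d)$. The log-likelihood ratio of $\mathcal O$ for $\sigma=e^t$ against $\sigma=1$ is then
\[
\ell(t)=(2j-k)t+\Big(\frac{d-n}2+i\Big)\log\frac{1-ue^{-2t}}{1-u}-\frac q2(e^{2t}-1).
\]
Uniformly on $\Gc_n$ and for $t=O(n^{-1/2})$,
\[
-\ell''(t)=\frac{2(d-n+2i)\,ue^{-2t}}{(1-ue^{-2t})^2}+2qe^{2t}=2(du+q)+o(n).
\]
Put $T=-\ell'(0)/\sqrt{2n}$ and $I=\min\{1,(du+q)/n\}$. Taylor's formula gives, uniformly on $\Gc_n$,
\[
\ell(-h/\sqrt{2n})=hT-h^2I/2+o(1),\qquad 0\le I\le1 .
\]

\emph{Step 3: completion to a normal variable.} On $\Gc_n$ define $Y=T+\sqrt{1-I}\,\xi'$, where $\xi'$ is a new independent standard normal variable. Then $\E(e^{hY-h^2/2}\mid\mathcal O)=e^{hT-h^2I/2}$. So, uniformly over functions $\phi(\mathcal O)$ with values in $[0,1]$,
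\begin{equation}\label{eq:tilt}
\E_h\phi=\E_0\big[\phi\,e^{hY-h^2/2};\,\Gc_n\big]+o(1).
\end{equation}
Taking $\phi=1$ shows that $\E_0[e^{hY};\Gc_n]\to e^{h^2/2}$ for every real $h$. By the continuity theorem for moment generating functions, the law of $Y$ on $\Gc_n$ under $h=0$ converges to $N(0,1)$. Each of its exponential moments stays bounded.

Let $\psi_n(y)=\inf_c\sum_lL_l(c)\exp(h_{l,n}y-h_{l,n}^2/2)$, and define $\psi$ likewise with $h_l$ in place of $h_{l,n}$. By \eqref{eq:tilt},
\[
\sum_l\E_{h_{l,n}}L_l(\delta_n)\ge\E_0[\psi_n(Y);\Gc_n]-o(1).
\]
The functions $\psi_n$ are continuous, converge to $\psi$ locally uniformly, and are bounded by $Ce^{C|y|}$ for a constant $C$. The right side therefore tends to $\E\psi(\xi)$. This proves the theorem for regular directions.

\emph{Step 4: limits.} Fix $n$. Let $B_n$ be the infimum of $\sum_l\E_{h_{l,n}}L_l(\delta)$ over all regular directions and all $\delta$. We have shown that $\liminf B_n\ge\E\psi(\xi)$. It remains to check that the directions for which this sum is at least $B_n$, for every $\delta$, form a class closed under limits.

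Let a sequence of such directions converge almost everywhere, so that their plots converge almost surely under each $\Q_{\sigma_{l,n}}$. Randomization cannot lower the infimum, so take a nonrandom $\delta$. By Lusin's theorem, some continuous $\delta'$ agrees with $\delta$ at the limiting plot with probability as close to one as we wish, under each of the finitely many laws. For $\delta'$ the inequality passes to the limit by bounded convergence. Hence it holds for $\delta$.\hfill\qed

\subsection*{Two expansions}

\emph{Any convex direction under the prior.} Draw $\theta$ from \eqref{eq:prior}, with $\kappa\to0$. Given the data, $\muv_\pm$ is normal with mean $\kappa\bar{\xv}_\pm$ and covariance $\kappa(1-\kappa)\Id_d/n_\pm$. Thus $\omu\cdot\muv_\pm=\kappa\,\omu\cdot\bar{\xv}_\pm+O_P(m^{-1/2})$. Moreover,
\[
\omu\cdot\bar{\xv}_+=\omu\cdot\bar{\xv}+(1-\pi_n)\Gamma,\qquad \omu\cdot\bar{\xv}_-=\omu\cdot\bar{\xv}-\pi_n\Gamma .
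\]
Lemma \ref{lem:geometry} gives $\Gamma=\{1+o_P(1)\}\sqrt{d/m}$. It also places $\omu$ in a subspace of dimension $n-1$ that is independent of $\bar{\xv}\sim N_d(\mathbf 0,\Id_d/n)$, so $\omu\cdot\bar{\xv}=O_P(1)$. Therefore
\begin{equation}\label{eq:post}
\begin{split}
\omu\cdot\muv_+&=\{1-\pi+o_P(1)\}\,\kappa\sqrt{d/m}+O_P(m^{-1/2}),\\
\omu\cdot\muv_-&=\{-\pi+o_P(1)\}\,\kappa\sqrt{d/m}+O_P(m^{-1/2}).
\end{split}
\end{equation}
By A2, $m^{-1/2}\to0$ and $m^{-1/2}/\tau_n=\sqrt{n/(2d)}\to0$.

\emph{The mean difference direction at a given $\theta$.} The rules built on this direction below are scale equivariant, so take $\sigma=1$. Write $\Dv=\muv_+-\muv_-$, $\epsv=\bar{\xv}_+-\bar{\xv}_--\Dv$ and $\bar{\epsv}=\bar{\xv}-\E\bar{\xv}$. The variables $\epsv\sim N_d(\mathbf 0,\Id_d/m)$, $\bar{\epsv}\sim N_d(\mathbf 0,\Id_d/n)$ and $k\hat\sigma^2\sim\chi^2_k$ are independent. Put $G^2=\|\Dv\|^2+d/m$. Computing variances gives, uniformly in $\theta$,
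\begin{equation}\label{eq:md}
\Dv\cdot\epsv=O_P(G/\sqrt m),\qquad \|\epsv\|^2-d/m=O_P(G/\sqrt m),\qquad \omu\cdot\bar{\epsv}=O_P(n^{-1/2}).
\end{equation}
Since $G\sqrt m\ge\sqrt d$, it follows that $\Gamma/G\to1$ in probability. Finally,
\begin{equation}\label{eq:xin}
(1-\hat\sigma^2)\sqrt{d/m}=\tau_n\xi_n,\qquad\text{where }\ \xi_n=\sqrt{n/2}\,(1-\hat\sigma^2)\stackrel d\to N(0,1).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:intercept}}

\emph{Lower bound.} Choose a finitely supported prior for the $N(h,1)$ problem whose Bayes risk under $W$ is as close to $\E W(\xi)$ as we wish. After a translation, its support points $h_l$ are positive. Draw $h_l$ from this prior, set $\sigma=\exp(-h_l/\sqrt{2n})$, and draw the means from \eqref{eq:prior}. Then $\kappa\sqrt{d/m}\sim h_l\tau_n$, and \eqref{eq:post} gives
\[
\sigma D/\rho_n=\hat c/\rho_n-h_l+o_P(1).
\]
Since $\sigma\le1$ and $W$ is uniformly continuous, $W(D/\rho_n)\ge W(\hat c/\rho_n-h_l)-o_P(1)$. Apply Theorem \ref{thm:info} to $\delta_n=\hat c/\rho_n$, with $L_l(c)$ equal to $W(c-h_l)$ times the prior weight of $h_l$. The supremum over $\theta$ is at least the average over our prior, and the lower bound follows.

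\emph{Upper bound.} The midpoint of the sample means exceeds that of the population means by $\bar{\epsv}+(1/2-\pi_n)\epsv$. For the prototype, \eqref{eq:md} therefore gives
\begin{align*}
D&=\omu\cdot\bar{\epsv}+\Big(\frac12-\pi_n\Big)\frac{(\Dv+\epsv)\cdot\epsv-d\hat\sigma^2/m}{\Gamma}\\
&=\Big(\frac12-\pi_n\Big)(1-\hat\sigma^2)\frac d{m\Gamma}+O_P(m^{-1/2}).
\end{align*}
As $G\ge\sqrt{d/m}$, equation \eqref{eq:xin} shows that $|D|/\rho_n\le|\xi_n|+o_P(1)$ uniformly in $\theta$. This is the upper bound. For the trace-corrected rule, the same display holds with $\tilde\sigma^2\sim\chi^2_{kd}/(kd)$ in place of $\hat\sigma^2$. Its leading term is then $O_P\{(nm)^{-1/2}\}$, and $m$ is of order $n_+$.\hfill\qed

\subsection*{Proof of Theorem \ref{thm:error}}

Given the training data and $\theta$, the average of the two error rates is
\begin{equation}\label{eq:conderr}
\frac12\Phi\Big(\frac{\hat c-\omu\cdot\muv_+}\sigma\Big)+\frac12\Phi\Big(\frac{\omu\cdot\muv_--\hat c}\sigma\Big).
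\end{equation}

\emph{Lower bound.} For $s>0$, let $\Pi_s$ be the prior \eqref{eq:prior} with $\kappa=s\sqrt{m/d}$. Under $\Pi_s$, the variable $s(\theta)$ has the law of $s\chi^2_d/(d\sigma^2)$, so it tends to $s$ in probability. By \eqref{eq:post}, the error \eqref{eq:conderr} equals $\Ec(s,\hat c)+o_P(1)$. Hence, for each $s\in(s_0,s_1)$, the supremum in the theorem is at least
\begin{equation}\label{eq:regret}
\E_{\Q_\sigma}\Ec(s,\hat c)-\Phi(-s/2)-o(1),\qquad \sigma^2=1-s\sqrt{m/d}.
\end{equation}
This is at least $-o(1)$, which settles the case $\tau=0$.

If $\tau>0$, then $-\sqrt{2n}\log\sigma\to s/\tau$, where $s/\infty=0$. Average \eqref{eq:regret} over a finitely supported prior on $(s_0,s_1)$. By Theorem \ref{thm:info}, the lower limit of the average is at least the Bayes risk of that prior in the problem defining $\Rc(\tau)$. These Bayes risks are continuous in the support points, so excluding $s_0$ and $s_1$ does not change their supremum. Infinite actions can be approximated by finite ones uniformly over $[s_0,s_1]$. The supremum is thus $\Rc(\tau)$, by the minimax theorem.

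\emph{Upper bound.} Use the mean difference direction with
\[
\hat c=\omu\cdot\bar{\xv}+\hat\sigma\,\delta(\hat s),\qquad \hat s=\sqrt{\frac md}\Big(\frac{\Gamma^2}{\hat\sigma^2}-\frac dm\Big).
\]
This is a convex hybrid. Take any sequence of parameters with $\sigma=1$ and $s(\theta)\to s\in(0,\infty)$. Then $G\sim\sqrt{d/m}$, and \eqref{eq:md} gives $\omu\cdot\Dv\to s$ in probability. Consequently $\omu\cdot(\muv_+-\bar{\xv})\to(1-\pi)s$ and $\omu\cdot(\muv_--\bar{\xv})\to-\pi s$. The error \eqref{eq:conderr} is therefore
\begin{equation}\label{eq:upper}
\Ec\{s,\delta(\hat s)\}+o_P(1).
\end{equation}
If $\tau<\infty$, then \eqref{eq:md} and \eqref{eq:xin} also give $\hat s=s+\tau\xi_n+o_P(1)$.

For $\tau=0$ take $\delta(y)=(1/2-\pi)y$. For $\tau=\infty$ take a nearly minimax rule, which ignores $\hat s$. For $0<\tau<\infty$, the densities of $N(s,\tau^2)$ with $s\in[s_0,s_1]$ lie below one integrable function. By Lusin's theorem, a nearly minimax rule can then be chosen continuous in the observation and in a uniform randomizing variable. In each case, the expectation of \eqref{eq:upper} converges to the error of $\delta$ at $s$ in the limit problem. Every sequence in $[s_0,s_1]$ has a convergent subsequence, so the upper bound follows.

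\emph{The remaining claims.} The trace-corrected rule has $D\to0$ and $\omu\cdot\Dv\to s$, so its error tends to $\Phi(-s/2)$. The rule $\delta(y)=(1/2-\pi)y$ shows that $\Rc(0)=0$. The two functions $\Ec(s_l,\cdot)-\Phi(-s_l/2)$, $l=0,1$, are continuous and nonnegative on $[-\infty,\infty]$, and have no common zero. Their sum is thus bounded away from zero. For $\tau>0$, the laws of the observation at $s_0$ and $s_1$ are not mutually singular. So the uniform prior on these two points has positive Bayes risk, and $\Rc(\tau)>0$.\hfill\qed

\subsection*{Proof of Corollary \ref{cor:exponent}}

Take $s'\in(s_0,s_1)$ and $s''\in(t,t+1)$. Let $\Q'$ and $\Q''$ be the laws of the data under $\Pi_{s'}$ and $\Pi_{s''}$. If $c>K$, then $\Ec(s',c)\ge(1-\epsilon)/2$. The hypothesis and the argument for \eqref{eq:regret} give
\[
\limsup_n\Q'(\hat c>K)\le\frac{1-2\epsilon}{1-\epsilon}\le1-\epsilon .
\]
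Apply Theorem \ref{thm:info} with $h_1=h_2=0$, with $\delta_n$ the indicator of $\{\hat c>K\}$, with $L_1(c)=\min(1,c_+)$ and with $L_2=1-L_1$. It gives $\liminf\{\Q'(\hat c>K)+\Q''(\hat c\le K)\}\ge1$. Hence $\liminf\Q''(\hat c\le K)\ge\epsilon$.

If $c\le K$, then $\Ec(s'',c)\ge\Phi(-K-\pi s'')/2$. The argument for \eqref{eq:regret} now gives the stated bound with $s''$ in place of $t$. Let $s''$ decrease to $t$. The converse is \eqref{eq:upper} with $\delta=0$.\hfill\qed

\subsection*{Proof of Proposition \ref{prop:dwsvm}}

The tuning is arbitrary, so we may rescale to $\sigma=1$. Since $s(\theta)$ is bounded, $\|\Dv\|=o(\sqrt{d/m})$ and $\|\xv_0\|^2/d\to1$ in probability. The row space of $\Z$ is uniformly distributed and independent of $\xv_0$. Hence $\|\etav\|^2=O_P(n)$ and $S/d\to1$. The operator norm of $\Z$ is $O_P(\sqrt d)$. Lemma \ref{lem:geometry} holds for all criteria at once, and it gives
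\[
\Gamma=\{1+o_P(1)\}\sqrt{d/m},\qquad \max_i|\omu\cdot(\xv_i-\bar{\xv}_{y_i})|\le\|\Z\omu\|=O_P(\sqrt n)=o_P(\Gamma),
\]
where the last step uses $\tau_n\to\infty$.

The right derivative of the hinge objective at $c$ is the number of points $\omu\cdot\xv_i-y_iM$ that are at most $c$, minus $n_-$. So $\hat c$ is the average of the order statistics of ranks $n_-$ and $n_-+1$ among these points. Suppose that each $\xv_i$ is replaced by its class mean. If $2M\le\Gamma$, this average becomes $\omu\cdot(\bar{\xv}_++\bar{\xv}_-)/2$. If $2M>\Gamma$, it becomes the larger value $\omu\cdot\bar{\xv}_-+M$, because $n_->n_+$. The replacement moves each order statistic by $o_P(\Gamma)$. Therefore
\[
\hat c\ \ge\ \omu\cdot\bar{\xv}+\{1/2-\pi-o_P(1)\}\Gamma .
\]
On the other hand, $|\omu\cdot(\muv_\pm-\bar{\xv})|\le\|\Dv\|+|\omu\cdot\bar{\epsv}|$. The last term is $O_P(1)$, because $\omu$ lies in a subspace of dimension $n-1$ that is independent of $\bar{\epsv}$. Thus $\hat c-\omu\cdot\muv_\pm\to\infty$ in probability, and \eqref{eq:conderr} completes the proof.\hfill\qed

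\end{document}
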